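# The Limits of Local Steps in Non-smooth Federated Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) saves communication by letting each client take several gradient steps between uploads. For non-smooth convex problems, Li, Wang, Chang and Chi combined such steps with differential privacy (DP) by perturbing only the uploads, and observed a tradeoff between communication and privacy for their algorithm. We prove a tradeoff for every algorithm that works from gradients of the local objectives, observed with arbitrarily small noise. Let $N$ clients hold $m$ records each, and put $\kappa=\sqrt{d\ln(1/\delta)}/(m\epsilon)$. With $T$ rounds and $Q$ local steps, the optimal excess loss in sufficiently high dimension $d$ is, up to a logarithmic factor,
$$\frac1T+\frac1{\sqrt{TQ}}+\frac{\sqrt{\min\{\kappa,T\}}}{T}+\min\Big\{1,\frac{\kappa}{\sqrt N}\Big\}.$$
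The third term is new, and it does not decrease with $Q$ or $N$. The lower bound allows hidden local iterates and arbitrary messages, and it requires privacy only on convex losses. Its sharp form uses exponentially large dimension. Polynomial dimension suffices to show that local steps cannot improve on the rate $1/\sqrt T$ once $\kappa\ge T^{3/2}Q^{1/2}$.

## I. Introduction

In FL, clients train a common model through a parameter server (PS). Communication is expensive, so each client takes several local steps per round. The PS is not trusted, so the uploads must be differentially private. There are two usual ways to combine these requirements. A client can perturb every local gradient, which degrades its local computation. Alternatively, it can compute accurately, hide its iterates, and perturb only the upload.

The FedSPD-DP algorithm of Li *et al.* [1] takes the second route. For convex non-smooth problems it is given a rate $O(1/\sqrt{pTQ})$, where $p$ is the client sampling probability and the constant depends on the privacy noise. The same work observes that its privacy loss grows with $Q$. We ask whether a better algorithm of this kind could keep the full benefit of local steps while paying only the statistical price of privacy. It cannot, and we determine how much of the benefit survives.

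### A. Related works

Without privacy, local steps reduce the number of rounds needed for accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$ [2], [3]. The lower bounds $1/T$ and $1/\sqrt{TQ}$ come from the constructions in [4], [5], [6]. We include short proofs for our model.

With an untrusted PS, the work [7] identified the statistical term $\kappa/\sqrt N$ up to logarithms. The work [8] attained it in fewer rounds (Table I), and left communication lower bounds for private algorithms to future work. The closest lower bound is due to Menart and Nikolov [9]. For non-smooth losses, they bound the number of gradient evaluations when every oracle response satisfies concentrated DP. That assumption excludes hidden non-private iterates, which are the point of [1]. The works [10] and [11] treat specific algorithms. The first shows that gradient descent is unstable on non-smooth convex losses. The second shows that a non-convex loss can expose the hidden iterates of DP-SGD.

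**Table I.** Rounds needed for accuracy of order $\varepsilon=\kappa/\sqrt N$ when $1\le\kappa\le\sqrt N$, ignoring logarithms. The bounds of [8] concern population loss.

| Work | Private | Access to the data | Rounds |
|---|---|---|---|
| [2]–[5] | no | subgradients | $\Theta(1/\varepsilon)$ |
| [8] | yes | proximal map of each record | $O(1/\varepsilon)$ |
| [8] | yes | subgradients | $O(\min\{\varepsilon^{-2},d^{1/4}/\varepsilon\})$ |
| This work | yes | subgradients of local objectives | $\Theta(\min\{\varepsilon^{-2},\sqrt\kappa/\varepsilon\})$ |

Our hard function combines Nemirovski's function [6] with a wall in the sense of [12]. The privacy argument draws on fingerprinting [13] and on the instability in [10]. Our algorithm uses local-entropy smoothing [15], the Langevin analysis of [16], and inexact stochastic acceleration [17], [18].

### B. Contributions

- We prove that privacy forces an error of order $\sqrt{\min\{\kappa,T\}}/T$, even when all clients have the same objective. The main tool is a *convex trap*. This is a perturbation that the algorithm cannot detect, and that turns any useful non-private local computation into a privacy violation.
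- We match the lower bound within a factor $O(\ln(NT))$. The algorithm could publish all its local iterates, so in high dimension hiding them gains at most this factor.

**Synopsis:** Section II gives the model. Sections III and IV state the lower and upper bounds, and Section V concludes. The proofs are in the appendices.

**Notation:** $\mathcal B(r)$ is the Euclidean ball of radius $r$ about $0$, and $a_+=\max\{a,0\}$.

## II. Problem Statement and Preliminaries

### A. Federated Learning

A *record* is a convex $G$-Lipschitz function on $\mathbb R^d$ with a measurable choice of subgradient. Client $i\in[N]$ holds $m$ records. Their average is $f_i$, and $\nabla f_i$ is the average of their subgradients. The problem is
$$\min_{x\in\mathcal B(D)}F(x),\qquad F=\frac1N\sum_{i=1}^Nf_i .$$
This is problem $(\mathcal P1)$ of [1], divided by $N$, with the indicator of a ball as regularizer.

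A *local step* queries any $x\in\mathbb R^d$ and returns
$$\nabla f_i(x)+\eta e,\qquad e\sim\mathcal N(0,I/d)\text{ drawn afresh}.\tag{1}$$
This is an unbiased gradient with variance $\eta^2$, where $\eta$ may be arbitrarily small.

In each of $T$ rounds, the PS selects at most $K\le N$ clients and broadcasts a message. Each selected client takes at most $Q$ adaptive local steps and uploads a message. Finally the PS outputs $\hat x\in\mathcal B(D)$. Messages are arbitrary, and every party has private coins and unlimited memory. The *transcript* consists of the selections, the messages and $\hat x$.

### B. Differential Privacy

**Definition 1** [7]. An algorithm is $(\epsilon,\delta)$-DP if replacing one record of one client changes the law of the transcript from $\Pr$ to a law $\Pr'$ with $\Pr(E)\le e^\epsilon\Pr'(E)+\delta$ for all events $E$.

Thus $(\epsilon,\delta)$ is the total budget over all rounds. Throughout, $N\ge2$, $\epsilon\le1$ and $\delta\le1/e$. Let $\mathcal E$ be the infimum over $(\epsilon,\delta)$-DP algorithms of the worst-case value of $\mathbb EF(\hat x)-\min_{\mathcal B(D)}F$.

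**Lemma 1** (standard facts).

(i) Replacing $k$ records gives the guarantee $(k\epsilon,ke^{k\epsilon}\delta)$.

(ii) [19] Suppose adaptive queries of $\ell_2$-sensitivity $\Delta$ are answered with noise $\mathcal N(0,\sigma_r^2I)$, where $\sum_r\Delta^2/(2\sigma_r^2)\le\rho$. Then the answers are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

## III. Lower Bound on the Convergence Rate

Let $M=\min\{N,KT\}$, and define
$$\kappa=\frac{\sqrt{d\ln(1/\delta)}}{m\epsilon},\qquad 
\mathcal R(z)=\frac1T+\frac1{\sqrt{TQ}}+\frac{\sqrt{\min\{z,T\}}}T+\min\Big\{1,\frac\kappa{\sqrt M}\Big\}.$$

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Suppose that $0<\eta\le G$,
$$\ln(1/\delta)\ge C\ln(NTQ/\epsilon)\qquad\text{and}\qquad d\ge\big(NTQ\ln(1/\delta)\,G/\eta\big)^C .$$

(a) Then $\mathcal E\ge c\,GD\,\mathcal R(\kappa/\sqrt{TQ})$.

(b) If also $\ln d\ge(NTQ)^C$, then $\mathcal E\ge c\,GD\,\mathcal R(\kappa)$.

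*Proof:* See Appendix A.

**Remark 1** (Impact of DP). Take $Q=T$, $\kappa=T^2$ and $K=N=T^6$. The non-private terms and the statistical term all equal $1/T$. Nevertheless, part (a) gives error $\Omega(1/\sqrt T)$. Privacy thus cancels the whole quadratic saving of local steps, already in polynomial dimension.

**Remark 2** (Scope). The theorem covers full-batch FedSPD-DP under any valid noise calibration. It also covers arbitrary dual variables, momentum, correlated noise and clipping of uploads. It does not cover access to individual records or mini-batches. Some restriction on access is necessary, by the second row of Table I.

**Remark 3** (Noise calibration). We do not use the sensitivity bound $4QG/((Q-1)(\rho+\gamma))$ of [1, Lemma 2], which fails as stated. In the notation of [1], take one linear record with gradient $\pm Ge_1$, zero initialization, and $\gamma\gg Q\rho$. The two uploads then differ by about $2(Q-1)G/(\rho+\gamma)$, which is larger for $Q\ge4$.

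## IV. A Matching Algorithm

### A. Proposed Algorithm

The noise in Algorithm 1 is scheduled so that the local steps form a Langevin chain at a fixed temperature. The privacy noise then smooths the objective, and the PS can accelerate.

> **Algorithm 1.** Parameters: $\beta,\sigma,L,J$ and $K'\le K$. Set $\bar x_0=u_0=0$. For $t=1,\dots,T$:
>
> 1. The PS broadcasts $x_t=\frac{t-1}{t+1}\bar x_{t-1}+\frac2{t+1}u_{t-1}$ and draws a uniform set of $K'$ clients. If some client has been drawn more than $J$ times, the PS stops and outputs $0$.
> 2. Each drawn client samples $y_0\sim\mathcal N(x_t,(\sigma/\beta)^2I)$. For $r=0,\dots,Q-1$ it computes
> $$y_{r+1}=y_r-\frac{2}{(r+3)\beta}\big(\nabla f_i(y_r)+z_r+\beta(y_r-x_t)\big),\qquad z_r\sim\mathcal N(0,(r+2)\sigma^2I).$$
> It uploads $\hat g_i=\frac{(Q+1)(Q+2)}{Q(Q+3)}\beta(x_t-y_Q)$.
> 3. With $\hat g$ the average upload, the PS sets $u_t=\mathrm{Proj}_{\mathcal B(D)}(u_{t-1}-t\hat g/L)$ and $\bar x_t=\frac{t-1}{t+1}\bar x_{t-1}+\frac2{t+1}u_t$.
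>
> The output is $\bar x_T$.

Here $z_r$ includes the oracle noise in (1), and the client adds the rest.

### B. Privacy and Convergence Analysis

Let $\gamma_x=\mathcal N(x,(\sigma/\beta)^2I)$, $\vartheta=\sigma^2/\beta$, and $\phi_i(x)=-\vartheta\ln\int e^{-f_i/\vartheta}d\gamma_x$.

**Lemma 2.** The function $\phi_i$ is convex and $\beta$-smooth, and
$$f_i-G^2/(2\beta)\le\phi_i\le f_i+G\sigma\sqrt d/\beta .$$
For a broadcast point $x$, the mean upload $\bar g_i=\mathbb E\hat g_i$ satisfies $\|\bar g_i\|\le G$ and
$$\phi_i(u)\ge\phi_i(x)+\langle\bar g_i,u-x\rangle-\frac{8G^2}{\beta Q}\quad\text{for all }u,\qquad \mathbb E\|\hat g_i-\bar g_i\|^2\le5d\sigma^2+\frac{72G^2}Q .$$

*Proof:* See Appendix B.

**Theorem 2.** For every $d$ and every $0\le\eta\le\kappa G$,
$$\mathcal E\le O(GD)\Big(\ln(NT)\,\mathcal R(\kappa)+\frac{\mathbf 1\{K<N\}}{\sqrt{KT}}\Big).$$

*Proof:* See Appendix C.

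The last term vanishes if $K=N$, and it is at most $\mathcal R(\kappa)$ if $\kappa\ge1$. In both cases Theorem 1(b) is tight within $O(\ln(NT))$.

**Remark 4** (Impact of local steps). The rate $\mathcal R(\kappa)$ stops improving at $Q\approx1+T/(1+\kappa)$. Without privacy it improves until $Q\approx T$.

**Remark 5** (Impact of partial participation). For $\kappa\ge1$, participation enters only through $M$. In particular, $\lceil N/T\rceil$ clients per round are enough, and the factor $p^{-1/2}$ multiplying $1/\sqrt{TQ}$ in [1] can be removed.

## V. Conclusion

We have determined, up to a logarithm, how much local steps can help in private non-smooth FL in high dimension. Our results leave open whether the sharp bound holds in polynomial dimension or with $\eta=0$. They also leave a gap when $\kappa<1$ and $K<N$.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

Rescale so that $D=1$ and $G=16$. Put $\theta=\sqrt{\ln(1/\delta)}$, $\Lambda=\theta^2/4$ and $k=\min\{m,\lfloor\Lambda/\epsilon\rfloor\}$. If $\Pr$ and $\Pr'$ differ in $k$ records of client $i$, then Lemma 1(i) and the choice of $k$ give
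$$\Pr(E)\le e^\Lambda\Pr{}'(E)+e^{-\Lambda},\qquad \frac km\ge\min\Big\{1,\frac{\kappa\theta}{8\sqrt d}\Big\}.\tag{2}$$

The likelihood of a transcript is a product of one factor per party, and only the factor of client $i$ depends on its data. Given the transcript, the law of the other parties' private randomness therefore does not depend on those data. Hence (2) also holds for events involving the queries of other clients.

For part (a), set $q=TQ$ and $S=1$. For part (b), set $q=1$ and $S=(NTQ)^{C_1}$, with $C_1$ a large absolute integer. Let $\Gamma=NTQ\,\theta\,6^S(\ln d)\,G/\eta$. We use the following terms, in which all implied constants are absolute.

- A quantity is *moderate* if it is at most $\Gamma^{O(1)}$. We write $a\lesssim b$ if $a/b$ is moderate.
- A quantity is *negligible* if it is at most $\Gamma^{O(1)}d^{-\Omega(1)}$.
- "W.h.p." means except with negligible probability.

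For $C$ large, each negligible quantity below is smaller than the reciprocal of each moderate one.

It suffices to prove each of the four terms separately. We treat the third term first. Let $n=T+1$ and $\kappa'=\kappa/\sqrt q$. We may assume $\min\{n,\kappa'\}\ge400$, since otherwise this term is at most $20/T$. Set
$$s=\frac{\sqrt{\min\{1,\kappa'/n\}}}{160},\quad\alpha=\frac s{\sqrt n},\quad\mu=\frac\alpha{32n},\quad\lambda=\alpha\mu,\quad\tau=\frac1{64ns}\le s .$$

**The hard function.** Let $\operatorname{smax}(z)=\max_p\{\langle p,z\rangle-\frac\mu2\|p\|^2\}$, with $p$ ranging over the probability simplex. This function is convex and nondecreasing, and it lies in $[\max z-\mu/2,\max z]$. Its gradient $p(z)$ is the projection of $z/\mu$ onto the simplex. So $p$ is $1/\mu$-Lipschitz, and $p_j=0$ whenever $z_j\le\max z-\mu$.

Let $V=(v_1,\dots,v_n)$ be a uniformly random orthonormal frame. Write $u_j(x)=\langle v_j,x\rangle$, and let $\Pi$ be the projection onto $V^\perp$. Define
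$$W(x)=\Big(\alpha^2+(1+\alpha^2)\|x\|^2-\sum_j(|u_j|-\lambda)_+^2\Big)^{1/2},$$
$$h(x)=\operatorname{smax}\big(su_1-4\mu,\ \dots,\ su_n-4n\mu,\ W-4\alpha\big)+\mu\|x\|^2 .$$
Then $W\ge\max\{\alpha,\|\Pi x\|\}$, and $W\le3$ on $\mathcal B(2)$. Call $x$ *$t$-shallow* if $|u_t|\le\tau W$ and $|u_j|\le\lambda$ for all $j>t$.

**Lemma 3.** The following hold on $\mathcal B(3)$.

(i) The function $h-\mu\|x\|^2$ is convex, and $h$ is $2$-Lipschitz.

(ii) We have $\nabla h=a_0x+\sum_ja_jv_j$, where $a_0,\dots,a_n$ are functions of $(u,\|x\|^2)$ with moderate bounds and Lipschitz constants. At a $t$-shallow point, $|a_t|\le2s$ and $a_j=0$ for all $j>t$.

(iii) If $|u_n(x)|\le\lambda$, then $h(x)-\min_{\mathcal B(1)}h\ge\alpha/2$.

*Proof:* (i) On each cell cut out by the hyperplanes $u_j=\pm\lambda$, the function $W^2$ is a quadratic polynomial. This polynomial is positive on all of $\mathbb R^d$, because any sum of terms $(u_j\mp\lambda)^2$ over distinct $j$ is at most $(1+\alpha^2)\|x\|^2+(1+\alpha^{-2})n\lambda^2$. Its square root is therefore convex and $\sqrt2$-Lipschitz. Since $W$ is $C^1$, it has both properties globally, and (i) follows.

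(ii) With $p_W$ the weight of the last argument,
$$a_j=sp_j-p_W\operatorname{sign}(u_j)(|u_j|-\lambda)_+/W,\qquad a_0=p_W(1+\alpha^2)/W+2\mu .$$
This gives the regularity claims. At a $t$-shallow point it also gives $|a_t|\le s+\tau\le2s$. There, each argument with index $j>t$ is at most $-(4t+3)\mu$. If $W\ge4\alpha$, the last argument is nonnegative. Otherwise $s|u_t|\le4s\tau\alpha=2\mu$, so argument $t$ is at least $-(4t+2)\mu$. In both cases $p_j=0$, and so $a_j=0$.

(iii) At $x^\star=-n^{-1/2}\sum_jv_j$ we have $W^2\le2\alpha^2+2\lambda\sqrt n\le3\alpha^2$, so $h(x^\star)\le-\alpha+\mu$. If $|u_n(x)|\le\lambda$, then $h(x)\ge-\alpha/8-3\mu/2$. ∎

Let $\ell$ be convex and $6$-Lipschitz on a compact convex set $\mathcal C\ni0$, with $|\ell(0)|\le1$. We turn it into a record by setting
$$[\ell](x)=\operatorname{smax}\Big(\min_{z\in\mathcal C}\{\ell(z)+6\|x-z\|\},\ 16\|x\|-17\Big).$$
The first argument equals $\ell$ on $\mathcal C$. For $\|x\|\ge2$, the gradient is $16x/\|x\|$ whatever $\ell$ is.

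Let $f=[h]$ with $\mathcal C=\mathcal B(3)$, and let $\omega(x)$ be the weight of its first argument. Then $\omega=0$ for $\|x\|\ge2$, and $f=h-\mu/2$ on $\mathcal B(1)$. In the *base run*, every record of every client is $f$.

### B. Sketch of the Proof

To see $v_{t+1}$ for the first time, a query must be correlated with $v_t$. A client can arrange this using its own gradients. Such a query, however, moves noticeably when $k$ records tilt $v_t$ toward a hidden direction, which we call the *key*.

We add to the client's records a small perturbation, the *trap*, which preserves convexity and is dormant without the key. With the key, such a query sets it off. The trap then attaches a hidden *tag* to each gradient containing $v_{t+1},\dots,v_n$. The algorithm cannot notice either change. If it passed on those vectors, it would pass on the tags, and the tags would reveal the key. Hence the clients together advance by only one vector per round.

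### C. Hidden Directions

By adding ignored queries, assume that each client makes exactly $Q$ queries in every round. Number the queries $x_r$ by round, then client, then step. The *history* $\mathcal H$ consists of $V$, all coins and all answers. A *point* is either a query of norm less than $2$ or the output. The output belongs to no client and is assigned to round $T+1$.

The following are functions of the history. Let $e_r=(\text{answer}_r-\nabla f(x_r))/\eta$. Let $\bar e_r$ be the normalized component of $e_r$ orthogonal to $V$, $x_1,\dots,x_r$ and $e_1,\dots,e_{r-1}$. Put
$$w_r(y)=\omega(x_r)\langle y,\bar e_r\rangle/\eta .$$
This number measures how much of answer $r$ is contained in $y$. For points, $|w_r(y)|\le2/\eta$. Also $w_r(x_{r'})=0$ for $r\ge r'$.

In the base run the following hold w.h.p.

- We have $\|e_r-\bar e_r\|\lesssim d^{-1/2}$ for all $r$.
- **(Causality)** The weight $w_r(y)$ is negligible if the point $y$ does not belong to the client making query $r$ and is not from a later round. Indeed, $e_r$ is then independent of $y$.

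Given $V$, draw a moderate number $P$ of independent vectors $\chi_b\sim\mathcal N(0,\Pi/d)$. Write $\Xi(y)=(\sqrt d\langle\chi_b,y\rangle)_{b\le P}$. Call the $\chi_b$ *typical* if their Gram matrix is within $d^{-1/4}$ of the identity in operator norm. This holds w.h.p.

**Lemma 4.** Consider a run in which answer $r$ has mean
$$\nabla f(x_r)+\frac{\omega(x_r)}{\sqrt d}\sum_b\beta_{rb}\chi_b+\mathrm{err}_r .$$
Here $\beta_r\in\mathbb R^P$ is a function of $(V,x_r,\Xi(x_r))$ with a moderate bound. Assume that $\mathrm{err}_r=0$ if $\|x_r\|\ge2$. Assume also that $\|\mathrm{err}_r\|\lesssim d^{-3/4}$ if the $\chi_b$ are typical and $\|\Xi(x_r)\|_\infty\le d^{1/8}$.

Then the law of $(\mathcal H,(\chi_b))$ is at negligible total variation distance from a law $\bar{\mathbb P}$ under which $\mathcal H$ is distributed as in the base run and
$$\Xi(y)=Z(y)+\sum_rw_r(y)\beta_r\qquad\text{for all }y.\tag{3}$$
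Given $\mathcal H$, each coordinate of $Z(y)$ is $\mathcal N(0,\|\Pi y\|^2)$.

*Proof:* First take $\mathrm{err}_r=0$, and write $\beta'_r=\omega(x_r)\beta_r/\eta$. Relative to the base run with the $\chi_b$ drawn separately, the run has density
$$\mathcal L=\exp\sum_r\Big(\langle\beta'_r,\Xi(e_r)\rangle-\tfrac12\Big\|\sum_b\beta'_{rb}\chi_b\Big\|^2\Big).$$
Define $\bar{\mathbb P}$ by the density
$$\bar{\mathcal L}=\exp\sum_r\big(\langle\beta'_r,\Xi(\bar e_r)\rangle-\tfrac12\|\beta'_r\|^2\big).$$

Fix $\mathcal H$. Apply Gram–Schmidt to $\Pi x_1,\Pi e_1,\Pi x_2,\Pi e_2,\dots$, and complete the result to an orthonormal basis of $V^\perp$. The values of $\Xi$ on this basis are independent standard normal vectors. The vector $\bar e_r$ belongs to the basis, and $\beta'_r$ is determined by the values that precede it. So $\bar{\mathcal L}$ has conditional mean one, and it shifts $\Xi(\bar e_r)$ by $\beta'_r$. This proves the stated properties of $\bar{\mathbb P}$.

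Under $\bar{\mathbb P}$, each $\chi_b$ is within $\lesssim d^{-1/2}$ of its unshifted version, so the $\chi_b$ are typical w.h.p. By (3), also $\|\Xi(e_r-\bar e_r)\|\lesssim d^{-1/2}$ w.h.p. Thus $\ln(\mathcal L/\bar{\mathcal L})$ is negligible w.h.p., and the distance $\bar{\mathbb E}(1-\mathcal L/\bar{\mathcal L})_+$ is negligible.

Finally, (3) shows that $\Xi$ is moderate at all points w.h.p. Restoring $\mathrm{err}_r$ changes the law of answer $r$ by at most $\sqrt d\,\|\mathrm{err}_r\|/\eta$ in total variation, which is then negligible. Coupling the answers one at a time finishes the proof. ∎

Put $\xi=\lambda/(11N)$. Write $r\in i$ if query $r$ is made by client $i$, and define
$$U_{ij}(y)=\sum_{r\in i}w_r(y)a_j(x_r).$$
The next lemma identifies this as the amount of $v_j$ in $y$ that came from client $i$.

**Lemma 5.** W.h.p. in the base run, $|u_j(y)-\sum_iU_{ij}(y)|\le\xi$ for all $j$ and all points $y$.

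*Proof:* Take $P=1$, $\hat\chi=\chi_1/\|\chi_1\|$, $b=5(\ln d)/\xi$, and an acute angle $\varphi$ with $\sin\varphi=b/\sqrt d$. Obtain $V'$ from $V$ by replacing $v_j$ with $v_j\cos\varphi+\hat\chi\sin\varphi$. Run the algorithm on the function built from $V'$.

Suppose $\chi_1$ is typical, $\|x\|<2$ and $|\Xi(x)|\le d^{1/8}$. Then $u_j(x)$ changes by $\lesssim d^{-7/8}$, and $v_j$ changes by $b\chi_1/\sqrt d$ up to an error $\lesssim d^{-3/4}$. By Lemma 3(ii), Lemma 4 applies with $\beta_r=b\,a_j(x_r)$. Hence w.h.p.
$$\Big|\Xi(y)-b\sum_iU_{ij}(y)\Big|\le2\ln d .$$

On the other hand, let $\chi'=\hat\chi\cos\varphi-v_j\sin\varphi$. Given $V'$, the coins and the answers, $\chi'$ is uniform on the unit sphere of $V'^\perp$. So w.h.p. $\sqrt d\,|\langle\chi',y\rangle|\le2\ln d$, which gives $|\Xi(y)-b\,u_j(y)|\le3\ln d$.

The two bounds give the claim in this run. The claim depends only on $\mathcal H$, so Lemma 4 transfers it to the base run. ∎

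### D. The Convex Trap

Let $I_{t,i}$ be the event that $|U_{ij}(y)|\le10\xi$ for all $j>t$ and all points $y$ of rounds at most $t+1$ that do not belong to client $i$. Let $I_t=\bigcap_iI_{t,i}$. By causality, $I_0$ holds w.h.p.

**Lemma 6.** In the base run, $\Pr(I_{t-1}\setminus I_{t,i})\le1/(10NT)$ for all $t\in[T]$ and $i\in[N]$.

*Proof:* Let $\bar a$ be $a_t$ clipped to $[-2s,2s]$. Let $\rho_1,\dots,\rho_{n'}$, where $n'\le2n$, be the positive and negative parts of $a_t-\bar a,a_{t+1},\dots,a_n$. They vanish at $t$-shallow points. Call all other points *deep*.

Mollifying in the variables $(u,\|x\|^2)$ gives smooth functions $\tilde\rho_l\ge0$ and $g\in[-1,1]$. They approximate $\rho_l$ and $\bar a/(2s)$ within $\xi\eta/(2TQ)$, and have moderate first and second derivatives on $\mathcal B(3)$. Each approximation changes a sum $\sum_{r\in i}w_r(y)(\cdot)$ by at most $\xi$.

**Step 1: two convex datasets.** Let $B=2TQ$ and $P=q+n'B$. Split $\Xi=(X,Y)$ into key coordinates $X\in\mathbb R^q$ and tag coordinates $Y\in\mathbb R^{n'\times B}$. Let $\chi=q^{-1/2}\sum_{b\le q}\chi_b$.

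Choose $\xi'\in(0,1)$, with moderate reciprocal, so that $\xi'(2TQ/\eta)\sup\sum_l\tilde\rho_l\le\xi$. Let $R_0=20B\theta/(\xi\xi')$, and draw $R$ uniformly from $\{6R_0,6^2R_0,\dots,6^SR_0\}$. Define
$$\psi_l(x)=\Big(\max_bY_{lb}(x)+\|X(x)\|_\infty+\xi'\|Y(x)\|_\infty-3\theta W(x)\Big)_+,$$
$$h_{\rm trap}=\frac Rd\sum_l\tilde\rho_l\psi_l,\qquad h_{\rm key}=g(x)\langle\chi,x\rangle+H\langle\chi,x\rangle^2,\qquad H=1+\frac{\sup\|\nabla g\|^2}{\mu}.$$
Here $\|Y\|_\infty$ is the largest absolute entry. Put $A=48\theta\sqrt q\,s/\tau$. Then $A\le\kappa\theta/8$ and $A\le\sqrt d$, so $\pi_0:=mA/(k\sqrt d)\le1$ by (2).

For typical $\chi_b$, consider two datasets for client $i$.

- In $\mathcal D_0$, every record is $[h+h_{\rm trap}]$, with $\mathcal C=\mathcal B(3)$.
- In $\mathcal D_1$, $k$ of these records are replaced by $[h+h_{\rm trap}+\pi_0h_{\rm key}]$, with $\mathcal C=\{x\in\mathcal B(3):|\langle\chi,x\rangle|\le d^{-1/4}\}$.

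For atypical $\chi_b$, both datasets consist of copies of $f$. The other clients always keep $f$.

We check that these are valid records. Each term of $h_{\rm trap}$ is a maximum of $0$ and finitely many functions
$$\frac Rd\,\tilde\rho_l(x)\big(\sqrt d\langle z,x\rangle-3\theta W(x)\big),\qquad\|z\|\le6 .$$
The gradients of these functions are negligible and have negligible Lipschitz constants. Each becomes convex after adding $\frac\mu{2n'}\|x\|^2$. Hence $h_{\rm trap}+\frac\mu2\|x\|^2$ is convex.

On the second set $\mathcal C$, we have $\|\nabla h_{\rm key}\|\le3$ and
$$\nabla^2h_{\rm key}\succeq-\Big(\frac{\|\nabla g\|^2}{2H}+d^{-1/4}\|\nabla^2g\|\Big)I\succeq-\mu I .$$
By Lemma 3(i), both functions in brackets are convex and $6$-Lipschitz.

In the interior of $\mathcal C$, choose subgradients by the chain rule, breaking ties in each maximum by a fixed rule. The subgradients of the $\psi_l$ with respect to $\Xi$ then *touch*, altogether, at most one key coordinate and at most two tags in each row.

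**Step 2: privacy.** Consider the base run with the $\chi_b$ drawn separately. Since $W\ge\|\Pi y\|$, the inequality
$$\|\Xi(y)\|_\infty\le\theta W(y)\tag{4}$$
holds at all points except with probability $2P(NTQ+1)e^{-2\Lambda}$. Where (4) holds, the trap vanishes in a neighborhood. So the same probability bound applies to the run on $\mathcal D_0$.

Apply (2) for each fixed $V$, $R$ and $(\chi_b)$, and average. In the run on $\mathcal D_1$, (4) then holds at all points not belonging to client $i$, except with probability
$$\big(2P(NTQ+1)+1\big)e^{-\Lambda}\le\frac1{100NT}.$$

**Step 3: the tags.** Lemma 4 applies to the run on $\mathcal D_1$. We have $\beta_r=0$ for $r\notin i$, and for $r\in i$,
$$\beta_r=\frac A{\sqrt q}\,g(x_r)\,(\mathbf 1_q,0)+R\sum_l\tilde\rho_l(x_r)\,\partial_\Xi\psi_l(x_r).\tag{5}$$
The remaining terms come from differentiating $\tilde\rho_l$, $W$, $g$ and $\langle\chi,x\rangle^2$, and from the change in the outer smax weights. They are $\lesssim(1+\|\Xi(x_r)\|_\infty)/d$ whenever the $\chi_b$ are typical and $\|\Xi(x_r)\|_\infty\le d^{1/8}$.

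We may therefore work under $\bar{\mathbb P}$. There $\mathcal H$ has the base law for every value of $R$, so it is independent of $R$. Assume $I_{t-1}$, causality, the conclusions of Lemma 5 and Step 2, and $\|Z(y)\|_\infty\le\theta W(y)$ at all points. Apart from $I_{t-1}$, these assumptions fail with total probability at most $3/(100NT)$.

Put $\Delta_l(y)=\sum_{r\in i}w_r(y)\rho_l(x_r)$. Call a query *active* if every $\psi_l$ is positive there. Suppose a point $y$ has the following property:

$(*)$ Every deep query $x_r$ of client $i$ is active or has negligible $w_r(y)$.

Summing (3) over row $l$ of the tags gives
$$\Big|\sum_bY_{lb}(y)-R\Delta_l(y)\Big|\le3B\theta+3R\xi\le4R\xi .$$
The three errors $R\xi$ come from mollification, from the $\xi'$ term, and from the negligible weights. At shallow queries it does not matter whether $\psi_l$ is positive, because $\rho_l=0$ there. Consequently, under $(*)$,
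$$\max_l|\Delta_l(y)|\ge5\xi\quad\Longrightarrow\quad\xi'\|Y(y)\|_\infty\ge20\theta .\tag{6}$$

**Step 4: every deep query of client $i$ in rounds at most $t$ is active.** We use induction along these queries. Let $x$ be the current one. It satisfies $(*)$ by the induction hypothesis.

Each row has a tag that no earlier query has touched, so $\max_bY_{lb}(x)\ge-\theta W(x)$. It therefore suffices to show
$$\|X(x)\|_\infty+\xi'\|Y(x)\|_\infty>4\theta W(x).\tag{7}$$
If some $|\Delta_l(x)|\ge5\xi$, this follows from (6).

Otherwise, Lemma 5 and $I_{t-1}$ give
$$|u_j(x)|\le11N\xi=\lambda\quad(j>t),\qquad\Big|u_t(x)-2s\sum_{r\in i}w_r(x)g(x_r)\Big|\le\lambda\le\frac{\tau W(x)}2 .$$
Since $x$ is deep, we must have $|u_t(x)|>\tau W(x)$. Hence
$$\Phi:=\frac A{\sqrt q}\sum_{r\in i}w_r(x)g(x_r)\qquad\text{satisfies}\qquad|\Phi|\ge12\theta W(x).$$

*Part (a).* As $q=TQ$, some key coordinate $b$ is untouched. Then $X_b(x)=Z_b(x)+\Phi$, and (7) holds.

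*Part (b).* Here $X(x)=Z_1(x)+\Phi+R\Sigma$. By (5), $\Sigma$ is a combination, with coefficients in $\{0,\pm1\}$, of the at most $P'=2nTQ$ numbers $w_r(x)\tilde\rho_l(x_r)$. These numbers and $\Phi$ depend only on $\mathcal H$. Failure of (7) forces
$$|\Phi|/2\le R|\Sigma|\le3|\Phi|/2 .$$
Call a value of $R$ *bad for $x$* if $\Phi\ne0$ and some such combination satisfies this.

We count the bad values by an argument of Goemans (see [14]). If there are $j$ of them, the corresponding combinations are nonzero and decrease in size by factors of at least $2$. Their $2^j$ subset sums are thus distinct. Each is an integer combination of the $P'$ numbers with coefficients in $[-j,j]$. So $2^j\le(2j+1)^{P'}$, which gives $j=O(P'^2)$.

Since $R$ is independent of $\mathcal H$, it is bad for some query of client $i$ with probability $O(TQP'^2/S)\le1/(100NT)$. Outside this event, (7) holds and the induction continues.

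**Step 5: conclusion.** Let $y$ be a point of round at most $t+1$ that does not belong to client $i$. By Step 4 and causality, it satisfies $(*)$. By (4) and (6), $|\Delta_l(y)|<5\xi$ for all $l$. Thus $|U_{ij}(y)|\le10\xi$ for all $j>t$, which is $I_{t,i}$. The event $I_{t-1}\setminus I_{t,i}$ depends only on $\mathcal H$, so its probability in the base run is at most $4/(100NT)$. ∎

### E. Completing the Proof of Theorem 1

**The third term.** By Lemmas 5 and 6, with probability at least $1/2$ we have $|u_n(\hat x)|\le10N\xi+\xi\le\lambda$. By Lemma 3(iii), the expected excess loss is at least
$$\frac\alpha4=\frac{\sqrt{\min\{n,\kappa'\}}}{640\,n}.$$

The other three terms use separate instances, so we reuse $s,\tau,n$ and $\lambda$.

**The statistical term.** Let $\tau=12\theta\sqrt{M/d}\le1/2$ and $s=\min\{1,\kappa/(192\sqrt M)\}$. Take a uniform orthonormal pair $(v,\chi)$, and set
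$$v'=\sqrt{1-\tau^2}\,v-\tau\chi,\qquad\zeta=\tau v+\sqrt{1-\tau^2}\,\chi .$$
Let every record be $s\langle v,x\rangle$. Since $s\|v-v'\|\le2s\tau\le k/m$, replacing $k$ records by $2$-Lipschitz linear ones turns a client's objective into $s\langle v',x\rangle$.

Let $E_i$ be the event that the likelihood factor of client $i$ is more than $2e^\Lambda$ times larger under $v$ than under $v'$. By (2), $\Pr(E_i)\le\frac12\Pr(E_i)+e^{-\Lambda}$, so $\Pr(E_i)\le2e^{-\Lambda}$.

At most $M$ clients ever upload. Outside $\bigcup_iE_i$, the transcript is therefore at most $e^{2\Lambda M}$ times more likely than when all clients use $v'$. In that run $\zeta$ is uniform on the unit sphere of $v'^\perp$, given $v'$ and $\hat x$. So there $|\langle\zeta,\hat x\rangle|>2\theta\sqrt{M/d}$ has probability at most $2e^{-4\Lambda M}$.

In the original run, likewise, $|\langle\chi,\hat x\rangle|>\theta/\sqrt d$ has probability at most $2e^{-\Lambda}$. Thus, with probability at least $1/2$,
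$$|\langle v,\hat x\rangle|\le\frac{3\theta\sqrt{M/d}}{\tau}=\frac14,$$
and the excess loss is at least $3s/4$.

**The non-private terms** (after [4], [6]). Take a uniform frame $v_1,\dots,v_n$, and let $\lambda=n^{-3/2}/8$ and $x^\star=n^{-1/2}\sum_jv_j$. Each record is the maximum of $8\|x\|-9$ and a function specified below, with the subgradient of least norm. Queries outside $\mathcal B(2)$ then reveal nothing.

For the term $1/\sqrt{TQ}$, let $n=TQ+1$ and use $\max_j(u_j-3j\lambda)$. Consider a truncated run which, at overall step $l\le TQ$, answers using only the pieces $j\le l$. Its queries at step $l$ depend only on $v_1,\dots,v_{l-1}$. So w.h.p. those in $\mathcal B(2)$ have $|u_j|<\lambda$ for all $j\ge l$, and also $|u_n(\hat x)|<\lambda$. On this event the truncated and true runs coincide. Then $F(\hat x)\ge-4n\lambda=-1/(2\sqrt n)$, while $F(-x^\star)\le-1/\sqrt n$.

For the term $1/T$, let $n=T+1$ and $u_0=n^{-1/2}$. Client $i$ uses
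$$n^{-1/2}\sum_{j\in[n],\ j\equiv i\ (\mathrm{mod}\ 2)}\big(|u_j-u_{j-1}|-2\lambda\big)_+ .$$
In round $t$, the truncated run keeps only the terms $j\le t$. If $i\equiv t$, the queries of client $i$ depend only on $v_1,\dots,v_t$. Otherwise they depend only on $v_1,\dots,v_{t-1}$. In both cases its dropped terms involve only later vectors, so w.h.p. they vanish near its queries in $\mathcal B(2)$.

Hence w.h.p. the two runs coincide and $|u_n(\hat x)|<\lambda$. Each parity class contains at least $N/3$ clients. Therefore
$$F(\hat x)\ge\frac{n^{-1/2}-3n\lambda}{3\sqrt n}\ge\frac1{6n},\qquad F(x^\star)=0 .$$
This proves Theorem 1. ∎

## Appendix B: Proof of Lemma 2

Drop the index $i$, take $x=0$, and put $\varsigma=\sigma/\beta$. Write $\nu f=\int f\,d\nu$, and let $\mathsf W$ be the $2$-Wasserstein distance. We use three published facts.

- Marginals of log-concave functions are log-concave [21].
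- $\mathsf W^2(\nu,\gamma_u)\le2\varsigma^2\,\mathrm{KL}(\nu\|\gamma_u)$ [22].
- Let $y\sim\nu$ and $z\sim\gamma_0$ be independent, let $a\in(0,1)$, and let $\nu'$ be the law of $ay+\sqrt{1-a^2}\,z$. For measures with finite second moments,
$$a^{-1}\mathsf W^2(\nu',\pi)\le\mathsf W^2(\nu,\pi)+2(a^{-1}-1)\varsigma^2\big(\mathrm{KL}(\pi\|\gamma_0)-\mathrm{KL}(\nu'\|\gamma_0)\big).\tag{8}$$
This is the integrated evolution variational inequality of the Ornstein–Uhlenbeck flow [20, Ch. 11].

**The smoothed function.** By the Gibbs variational principle,
$$\phi(u)=\min_\nu\{\nu f+\vartheta\,\mathrm{KL}(\nu\|\gamma_u)\},$$
with minimizer $\pi_u\propto e^{-f/\vartheta}\gamma_u$. The first fact shows that $\phi$ is convex. Differentiation gives $\nabla^2\phi(u)=\beta(I-\varsigma^{-2}\mathrm{Cov}\,\pi_u)$. Thus $\phi$ is $\beta$-smooth and $\mathrm{Cov}\,\pi_u\preceq\varsigma^2I$. Taking $\nu=\gamma_u$ gives the upper bound on $\phi$. Replacing $f$ by a supporting affine function at $u$ gives the lower bound.

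**The local chain.** Let $A_r=(r+1)(r+2)/2$, $b_r=A_{r+1}-A_r=r+2$ and $A=A_Q-1$. Step $r$ is a subgradient step of size $b_r/(\beta A_r)$, followed by the map in (8) with $a=A_r/A_{r+1}$. Unrolling gives
$$y_r=\tilde y_r-\frac1{\beta A_r}\sum_{l<r}b_l\nabla f(y_l),\qquad\tilde y_r\sim\gamma_0 .$$
Hence $\bar g=-\beta A_Q\,\mathbb Ey_Q/A$ has norm at most $G$. Let $\nu_r$ be the law of $y_r$, and put $c_r=\nu_rf-\gamma_0f$. Then $c_0=0$ and $|c_r|\le G^2/\beta$.

Fix $u$, and let $\pi=\pi_u$ have mean $v$. Put $\Psi(\nu)=\nu f+\vartheta\,\mathrm{KL}(\nu\|\gamma_0)$, so that $\Psi\ge\phi(0)$. Under an optimal coupling, a subgradient step of size $h$ increases $\mathsf W^2(\nu_r,\pi)$ by at most $2h(\pi f-\nu_rf)+h^2G^2$. Together with (8), this gives
$$\tfrac\beta2A_{r+1}\mathsf W^2(\nu_{r+1},\pi)\le\tfrac\beta2A_r\mathsf W^2(\nu_r,\pi)+b_r\big(\Psi(\pi)-\phi(0)+c_{r+1}-c_r\big)+\frac{2G^2}\beta .$$

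We sum this over $r$, using four observations.

1. Summation by parts gives $\sum_rb_r(c_{r+1}-c_r)\le2QG^2/\beta$.
2. Comparing the two Gaussian densities gives $\Psi(\pi)=\phi(u)+\frac\beta2\|v\|^2-\frac\beta2\|v-u\|^2$.
3. The second fact gives $\frac\beta2\mathsf W^2(\pi,\gamma_u)\le\gamma_uf-\pi f\le G\,\mathsf W(\pi,\gamma_u)$. Hence $\mathsf W^2(\gamma_0,\pi)\le\|v\|^2+4G^2/\beta^2$.
4. We have $\mathsf W^2(\nu_Q,\pi)=\|\mathbb Ey_Q-v\|^2+\mathsf W_c^2$, where $\mathsf W_c$ is the distance between the centered laws.

After division by $A=Q(Q+3)/2$, the sum yields
$$\begin{aligned}\phi(u)-\phi(0)&\ge\tfrac\beta2\mathsf W_c^2+\frac{A\|\bar g\|^2}{2\beta A_Q}+\langle\bar g,v\rangle+\tfrac\beta2\|v-u\|^2-\frac{(4Q+2)G^2}{\beta A}\\&\ge\tfrac\beta2\mathsf W_c^2+\langle\bar g,u\rangle-\frac{8G^2}{\beta Q}.\end{aligned}$$
The second line follows by minimizing over $v$. This proves the subgradient inequality.

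At $u=0$ it also gives $\mathsf W_c^2\le16G^2/(\beta^2Q)$. So the total variance of $y_Q$ is at most $2d\varsigma^2+32G^2/(\beta^2Q)$. Since $A_Q/A\le3/2$, the variance bound follows. ∎

## Appendix C: Proof of Theorem 2

We may assume $Q\le T$ by using fewer steps. We may also assume $\kappa\le\sqrt M$, since otherwise the output $0$ suffices. Set
$$K'=\min\Big\{K,\Big\lceil\frac N{T\min\{1,\kappa^2\}}\Big\rceil\Big\},\qquad n_0=\max\Big\{1,\frac{K'T}N\Big\},\qquad J=\lceil6n_0\log_2(NT)\rceil,$$
$$\nu=\kappa\sqrt{18J\ln(Q+1)},\qquad\sigma=\nu G/\sqrt d .$$
Since $\sigma\sqrt d\ge\eta$, the oracle noise can be included in $z_r$.

**Privacy.** Each gradient has sensitivity $2G/m$, and the schedule is independent of the data. So Lemma 1(ii) applies with
$$\rho=\frac{2JG^2\ln(Q+1)}{m^2\sigma^2}=\frac{\epsilon^2}{9\ln(1/\delta)},$$
which gives $(\epsilon,\delta)$-DP. By a Chernoff bound, the PS stops early with probability at most $N2^{-J}\le1/T$. This costs at most $2GD/T$, so we analyze the run without stopping.

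**Convergence.** Let $\phi=\frac1N\sum_i\phi_i$ and $\Delta=8G^2/(\beta Q)$. By Lemma 2, the conditional mean $\bar g$ of $\hat g$ is a $\Delta$-subgradient of $\phi$ at $x_t$. The conditional variance is at most
$$\Sigma^2=G^2\big(5\nu^2+72/Q+\mathbf 1\{K'<N\}\big)/K' .$$

Smoothness and the $\Delta$-subgradient inequality at $x_t-z$ give $\langle\nabla\phi(x_t)-\bar g,z\rangle\le\Delta+\frac\beta2\|z\|^2$. Hence
$$\phi(x_t+z)\le\phi(x_t)+\langle\bar g,z\rangle+\beta\|z\|^2+\Delta .$$
Let $B_t=t(t+1)/2$, and take $z=\bar x_t-x_t=t(u_t-u_{t-1})/B_t$. Apply the $\Delta$-subgradient inequality at $\bar x_{t-1}$ and at a minimizer $x^\star$ of $F$ on $\mathcal B(D)$. This gives
$$B_t\phi(\bar x_t)\le B_{t-1}\phi(\bar x_{t-1})+t\phi(x^\star)+t\langle\bar g,u_t-x^\star\rangle+2\beta\|u_t-u_{t-1}\|^2+2B_t\Delta .$$
The projection inequality and Young's inequality give
$$\mathbb E\,t\langle\bar g,u_t-x^\star\rangle\le\mathbb E\Big[\tfrac L2\|u_{t-1}-x^\star\|^2-\tfrac L2\|u_t-x^\star\|^2-\tfrac L4\|u_t-u_{t-1}\|^2\Big]+\frac{t^2\Sigma^2}L .$$

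Take $L=8\beta+\Sigma T^{3/2}/D$, sum over $t$, and compare $\phi$ with $F$ by Lemma 2. We obtain
$$\mathbb EF(\bar x_T)-F(x^\star)\le\frac{8\beta D^2}{T^2}+\frac{3\Sigma D}{\sqrt T}+\frac{G^2}\beta\Big(\frac12+\nu+\frac{16T}Q\Big).$$
With $\beta=(GT/D)\sqrt{1+\nu+T/Q}$, the right side is
$$O(GD)\Big(\frac1T+\frac1{\sqrt{TQ}}+\frac{\sqrt\nu}T+\frac{\nu+\mathbf 1\{K'<N\}}{\sqrt{K'T}}\Big).\tag{9}$$

Put $\nu_0=\kappa\sqrt{n_0}$. Then $\nu=O(\nu_0\ln(NT))$ and $\nu_0/\sqrt{K'T}=\kappa/\sqrt M$. The remaining terms of (9) are bounded as follows.

- If $K'\ge2$, then $\nu_0\le\sqrt2\max\{1,\kappa\}$.
- If $K'=1$, then $\sqrt{\nu_0}/T\le1/T+\kappa/\sqrt M$.
- If $K'<K$, then $\nu_0\ge1$, so the indicator term is at most $\kappa/\sqrt M$. If $K'=K$, it is the last term of the theorem.

This proves the theorem for $\kappa\le T$.

For $\kappa>T$, each drawn client instead uploads $\nabla f_i(x_t)+z_0$, and the PS runs projected stochastic subgradient descent with averaging. The same privacy bound holds. The usual error bound is
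$$D\sqrt{\frac{G^2+2d\sigma^2/K'}{T}}=O(GD)\Big(\frac1{\sqrt T}+\frac{\kappa\ln(NT)}{\sqrt M}\Big),$$
as required. ∎
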